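\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\fhat}{\hat f}
\newcommand{\fstar}{f^*}
\newcommand{\ftil}{\tilde f}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\scrE}{\mathscr{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\mf}[1]{[\![#1]\!]}
\newcommand{\ellp}{$\ell_p$}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\allowdisplaybreaks

\title{Exact Learning Rate of $\ell_p$-MKL and the Optimal Choice of $p$}
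\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known learning rates of $\ell_p$-norm multiple kernel learning (\ellp-MKL) are upper bounds that are sharp only in the worst case over a mixed-norm ball.
We determine the error itself, for each true function and each $p\ge1$.
Above the parametric level, it equals $1+o(1)$ times the bias--variance formula of a kernel ridge regression whose kernel weights are non-random and solve a system of one equation per kernel.
The underlying inequality is two-sided and non-asymptotic, has universal constants, and needs no incoherence, embedding or spectral assumption.
It implies the fast rate of Suzuki (2011).
For independent kernels with spectral exponent $s$ and a truth of smoothness $q$, we obtain the faster rate $n^{-\frac{1+q}{1+q+s}}$ with its exact constant.
When the components of the truth differ only in amplitude, the best exponent is $\max\{1,\frac{2(q+s)}{1+q+s}\}$, whatever the amplitudes are.
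If $q+s>1$, this exponent can beat both $p=1$ and $p=2$ by a power of $n$.
\end{abstract}

\section{Introduction}
Multiple kernel learning (MKL) fits a predictor together with a combination of $M$ candidate kernels \citep{Lanckriet04}.
It can be written as a regularized problem over the sum of the $M$ reproducing kernel Hilbert spaces (RKHSs), where the penalty is the $\ell_1$-norm of the vector of RKHS norms \citep{Bach04}.
Taking the $\ell_p$-norm instead gives \ellp-MKL \citep{MP05,Kloft11}.
In experiments an exponent $p>1$ is often better than $p=1$ \citep{Cortes09,Kloft11}.

The first bounds for \ellp-MKL were of order $n^{-1/2}$ in the sample size $n$ \citep{Cortes10,Kloft11}.
For kernels whose eigenvalues decay as $k^{-1/s}$, \citet{Suzuki11} proved the fast rate
\begin{equation}\label{eq:old}
n^{-\frac1{1+s}}M^{1-\frac{2s}{p(1+s)}}R_p^{\frac{2s}{1+s}}+\frac{M\log M}{n}
\end{equation}
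for large $n$, where $R_p$ is the mixed norm of the truth, and showed that the first term is minimax over the mixed-norm ball.
\citet{KB12} obtained a comparable rate for uncorrelated kernels, and \citet{Suzuki18} extended \eqref{eq:old} to general mixed norms.

These results describe the hardest function in a ball. They do not tell how \ellp-MKL performs on a given function.
In particular, \eqref{eq:old} is always smallest at $p=1$, and \citet{Suzuki11} left open why $p>1$ can be better.
Three explanations have been proposed since:
kernels of unequal complexity \citep{Suzuki18},
a $p$-dependent factor in the local Rademacher bound \citep{KB12},
and, for the elastic net, smoothness of the truth \citep{SS13}.
All three rank methods by their upper bounds. To prove that one exponent beats another, one also needs a lower bound for the loser on the same problem.

For a single kernel, the error of ridge regression is known up to a factor $1+o(1)$ \citep{CM24,Li24,MS24}.
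With several blocks, the closest result we know is that of \citet{IL20}.
They find the limiting risk of group ridge regression and compare it with the group lasso, for a fixed number of groups in a random-effects linear model whose dimension is proportional to $n$.
We know of no such formula for \ellp-MKL with general kernels, where the estimator is nonlinear in the responses.

This paper gives one.
We define a deterministic number $\calR$ by replacing each squared RKHS norm in the penalty with its expectation.
Theorem~\ref{th:main} shows that the error of \ellp-MKL is close to $\calR$ from both sides, assuming only a correctly specified model with bounded kernels and bounded noise.
The main theorem of \citet{Suzuki11} follows from its upper half and a crude estimate of $\calR$.
Theorem~\ref{th:p} evaluates $\calR$ for independent kernels of equal complexity, the setting in which \eqref{eq:old} is minimax and recommends $p=1$.
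For sufficiently smooth truths the best exponent turns out to lie strictly between $1$ and $4/3$.

\section{Preliminary}
\subsection{Problem Formulation}
The sample $(x_i,y_i)_{i=1}^n$ consists of independent copies of a pair $(X,Y)$, and $\Pi$ is the law of $X$.
Let $\calH_m$ be the RKHS of a measurable kernel $k_m$, and let $\calH=\calH_1\oplus\dots\oplus\calH_M$, with inner product $\langle\cdot,\cdot\rangle$.
For $f=(f_1,\dots,f_M)\in\calH$ we write
\[
f(x)=\sum_{m=1}^Mf_m(x),\qquad |f_m|=\|f_m\|_{\calH_m},\qquad |f|_p=\Big(\sum_{m=1}^M|f_m|^p\Big)^{1/p}.
\]
Given $1\le p<\infty$ and $\lambda>0$, the \ellp-MKL estimator is any minimizer
\begin{equation}\label{eq:mkl}
\fhat\in\mathop{\arg\min}_{f\in\calH}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda|f|_p^2 .
\end{equation}
We put $\|f\|_\Pi^2=\EE f(X)^2$ and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. The error of $\fhat$ is $\|\fhat-\fstar\|_\Pi^2$, where $\fstar$ is the regression function.

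\subsection{Notations and Assumptions}
The following conditions hold throughout. The main theorem uses no others.
\begin{Assumption}[Basic Assumptions]\
\begin{itemize}
\item[\rm(A1)] $Y=\fstar(X)+\epsilon$ with $\fstar\in\calH$, $\EE[\epsilon\mid X]=0$ and $|\epsilon|\le L$, where $L>0$.
\item[\rm(A2)] Every $\calH_m$ is separable, and $k_m(x,x)\le1$ for all $x$.
\end{itemize}
\end{Assumption}
Let $\Phi(x)=(k_m(x,\cdot))_{m=1}^M\in\calH$, so that $f(x)=\langle f,\Phi(x)\rangle$. Define
\[
\Sigma=\EE[\Phi(X)\otimes\Phi(X)],\qquad
\Gamma=\EE[\epsilon^2\,\Phi(X)\otimes\Phi(X)],\qquad
\xi=\frac1n\sum_{i=1}^n\epsilon_i\Phi(x_i).
\]
Then $\xi$ is centered with covariance $\Gamma/n$, and $\Gamma\preceq L^2\Sigma$.
The eigenvalues $\mu_{1,m}\ge\mu_{2,m}\ge\cdots$ of the diagonal block $\Sigma_{mm}$ form the spectrum of $k_m$.
We also set
\[
R_p=|\fstar|_p,\qquad \lambda_p=\lambda M^{-\max(0,\,1-2/p)},\qquad
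\Theta=\{\theta\in[0,\infty)^M:\|\theta\|_{p/|2-p|}\le1\}.
\]
Note that $\lambda_p|f|_2^2\le\lambda|f|_p^2$ for all $f$.

Two measures of complexity enter the remainder terms. The first is the effective dimension
\[
d_\lambda=\max_\theta\sum_{m=1}^M\sum_{k\ge1}\frac{\theta_m\mu_{k,m}}{\theta_m\mu_{k,m}+\lambda},
\qquad\text{with which we define}\qquad
\calU=\lambda R_p^2+\frac{L^2d_\lambda}{n}.
\]
Here $\theta$ ranges over $\Theta$ if $p\le2$, and is the single vector with $\theta_m=M^{1-2/p}$ if $p>2$.
The second is the maximal leverage. For $\nu>0$ let
\[
\|f\|_\nu^2=\|f\|_\Pi^2+\nu|f|_2^2,\qquad N(\nu)=\sup\{\|f\|_\infty^2:\|f\|_\nu\le1\}.
\]
By (A2), we always have $N(\nu)\le M/\nu$. Table~\ref{tab} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols.}\label{tab}
\begin{tabular}{|c|l|}\hline
$R_p$ & Mixed norm of the truth.\\\hline
$\calR$ & Deterministic equivalent of the error; see \eqref{eq:R}.\\\hline
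$\calU$ & Upper bound on $\calR$ that depends on the truth only through $R_p$.\\\hline
$N(\nu)$ & Maximal leverage at ridge level $\nu$.\\\hline
$s$, $q$ & Spectral exponent and smoothness of the truth; see (A3) and (A7).\\\hline
\end{tabular}
\end{table}

For comparison we recall the further assumptions of \citet{Suzuki11}.\footnote{The statement of (A5) in that paper has the two exponents interchanged. We give the form used in its proofs.}
\begin{Assumption}[Spectral, Incoherence and Embedded Assumptions]\
\begin{itemize}
\item[\rm(A3)] $\mu_{k,m}\le ck^{-1/s}$ for all $k$ and $m$, where $0<s<1$.
\item[\rm(A4)] $\|f\|_\Pi^2\ge\kappa\sum_m\|f_m\|_\Pi^2$ for all $f\in\calH$, where $0<\kappa\le1$.
\item[\rm(A5)] $\|f_m\|_\infty\le C_1\|f_m\|_\Pi^{1-s}|f_m|^s$ for all $m$ and $f_m\in\calH_m$.
\end{itemize}
\end{Assumption}
Under (A3), comparison with an integral bounds the inner sum in $d_\lambda$ by $\frac{\pi s}{\sin\pi s}(c\theta_m/\lambda)^s$. H\"older's inequality then gives
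\begin{equation}\label{eq:d}
d_\lambda\le\frac{\pi s}{\sin\pi s}\,c^s\lambda^{-s}M^{1+s-\frac{2s}p}.
\end{equation}
Under (A5), H\"older's inequality gives $\|f\|_\infty^2\le C_1^2M(\sum_m\|f_m\|_\Pi^2)^{1-s}|f|_2^{2s}$. Together with (A4) this yields
\begin{equation}\label{eq:N}
N(\nu)\le C_1^2\kappa^{-(1-s)}M\nu^{-s}.
\end{equation}

\section{Exact Convergence Rate of $\ell_p$-MKL}
We first define the quantity that describes the error.
Let $\bbH$ be the Hilbert space of square-integrable $\calH$-valued functions of the sample.
For $F\in\bbH$ put
\[
\mf{F}_p=\Big(\sum_{m=1}^M(\EE|F_m|^2)^{p/2}\Big)^{1/p}.
\]
The \emph{averaged problem} and its risk are
\begin{equation}\label{eq:R}
\bar F\in\mathop{\arg\min}_{F\in\bbH}\ \EE\big[\|F-\fstar\|_\Pi^2-2\langle\xi,F\rangle\big]+\lambda\mf{F}_p^2,
\qquad
\calR=\EE\|\bar F-\fstar\|_\Pi^2 .
\end{equation}
Because the expectation sits inside the penalty, the solution is affine in $\xi$ and is determined by $M$ numbers.

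\begin{Proposition}\label{prop:R}
A minimizer $\bar F$ exists, $\calR$ does not depend on its choice, and $\calR\le\calU$.
Let $a_m^2=\EE|\bar F_m|^2$, and put
\begin{equation}\label{eq:ell}
\ell_m=\lambda\,(a_m/\|a\|_p)^{p-2}\ \text{ if }a_m>0,\qquad \ell_m=\infty\ \text{ if }a_m=0 .
\end{equation}
Let $G=(\Sigma+\bigoplus_m\ell_mI)^{-1}$, where the inverse is taken on the blocks with $\ell_m<\infty$ and extended by zero.
Then $\bar F=G(\Sigma\fstar+\xi)$, and
\begin{equation}\label{eq:fixed}
a_m^2=|(G\Sigma\fstar)_m|^2+\frac{\tr (G\Gamma G)_{mm}}n,
\qquad
\calR=\|G\Sigma\fstar-\fstar\|_\Pi^2+\frac{\tr(\Sigma G\Gamma G)}n .
\end{equation}
\end{Proposition}
Thus $\calR$ is the usual sum of squared bias and variance for ridge regression with parameter $\ell_m$ on the $m$-th kernel.
The parameters solve the system \eqref{eq:ell}--\eqref{eq:fixed}, which involves only $\Sigma$, $\Gamma/n$, $\fstar$, $\lambda$ and $p$.
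Our main result compares the actual error with $\calR$.

\begin{Theorem}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}. Let $p\ge1$, $\lambda>0$, $0<\gamma\le\frac12$ and $t,t'>0$, and put
\[
\delta=\sqrt{\frac{3N(\gamma\lambda_p)\,(t'+\log16n)}{n}},\qquad
\omega=\frac{L^2}n\Big\{t+M\log\Big(e+\frac{n\,\calU}{L^2M}\Big)\Big\}.
\]
If $\delta\le\frac12$, then with probability at least $1-e^{-t}-e^{-t'}$,
\begin{equation}\label{eq:main}
\Big|\,\|\fhat-\fstar\|_\Pi-\sqrt\calR\,\Big|\ \le\ 2\delta\sqrt\calR+C\sqrt{\gamma\,\calU+\omega},
\end{equation}
where $C$ is a universal constant.
\end{Theorem}
The parameter $\gamma$ belongs to the analysis, and the estimator does not depend on it.
A small $\gamma$ gives the exact error.

\begin{Corollary}\label{cor:ratio}
Consider a sequence of problems that satisfy {\rm(A1)} and {\rm(A2)}, in which every quantity may depend on $n$.
Suppose that $\lambda\le n$ and
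\begin{equation}\label{eq:nonpar}
\Big(L^2+\frac{\calU}{\lambda_p}\Big)\frac{M\log n}{n}=o(\calR).
\end{equation}
Then for every fixed $k>0$, with probability at least $1-2n^{-k}$,
\[
\|\fhat-\fstar\|_\Pi^2=(1+o(1))\,\calR .
\]
\end{Corollary}
Suppose, for instance, that $p\le2$ and $L^2d_\lambda/n=O(\lambda R_p^2)$, which is the balance that leads to \eqref{eq:old}.
Then \eqref{eq:nonpar} only asks that $\calR$ be above the parametric level $(L^2+R_p^2)M\log(n)/n$.
Some condition of this kind is necessary, because the error can differ from $\calR$ by a multiple of $L^2M/n$ (Appendix~\ref{app:sharp}).

A constant $\gamma$ gives a bound of the traditional form.
\begin{Corollary}\label{cor:upper}
For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property.
Under {\rm(A1)} and {\rm(A2)}, if $C_\varepsilon N(\lambda_p)(t'+\log16n)\le n$, then with probability at least $1-e^{-t}-e^{-t'}$,
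\begin{equation}\label{eq:upper}
\|\fhat-\fstar\|_\Pi^2\le(1+\varepsilon)\Big(\lambda R_p^2+\frac{L^2d_\lambda}n\Big)+C_\varepsilon\frac{L^2(M+t)}n .
\end{equation}
\end{Corollary}

Appendix~\ref{app:main} contains the proofs of these four statements.
The main step treats the choice of kernel weights as an estimation problem with $M$ parameters.
Its criterion is a quadratic form in the noise, and by convexity the fluctuation of the criterion is controlled by its own expected excess.
Learning the weights therefore costs only the parametric term $\omega$, even when the weights are not identifiable.

\subsection{Comparison with existing bounds}
Theorem~2 of \citet{Suzuki11} assumes (A1)--(A5).
It involves $\eta_n(t)=\max(1,\sqrt t,t/\sqrt n)$, a constant $\psi_s$ depending on $L,s,c,C_1$, and a quantity $\zeta_n$ that satisfies
\[
Z:=n\zeta_n^2\ \ge\ 4\max\{M\log M,\ \lambda^{-s}M^{1+s-2s/p}\}.
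\]
It states that if $\log M\le\sqrt n$ and $\psi_sZ\eta_n(t')\le\kappa\sqrt n$, then for $t\ge1$,
\begin{equation}\label{eq:suzuki}
\|\fhat-\fstar\|_\Pi^2\le\frac{\psi_s^2}{\kappa}\zeta_n^2\eta_n(t)^2+\frac83\lambda R_p^2
\end{equation}
with probability $1-e^{-t}-e^{-t'}$.

For $M\ge2$ this follows from Corollary~\ref{cor:upper} with $\varepsilon=1$.
Indeed, $M\le Z$ and $M\lambda_p^{-s}\le M^sZ\le Z^{1+s}$.
For $\psi_s\ge1$, the hypothesis on $Z$ and \eqref{eq:N} therefore give
\[
N(\lambda_p)(t'+\log16n)\le\frac{C_1^2}\kappa\big(Z^2\eta_n(t')^2+Z^{1+s}\log16n\big)
\le\frac{C_1^2}{\psi_s}\big(n+n^{\frac{1+s}2}\log16n\big).
\]
So the corollary applies once $\psi_s$ is large enough, and then \eqref{eq:upper} and \eqref{eq:d} imply \eqref{eq:suzuki}.
The factor $1/\kappa$, the logarithm in $M\log(M)/n$ and the restriction $M\log M=O(\sqrt n)$ are all absent from the corollary.

The main gain, however, is the passage from $\calU$ to $\calR$.
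The bound \eqref{eq:suzuki}, like those of \citet{KB12} and \citet{Suzuki18}, depends on the truth only through its mixed norms and is never of smaller order in $n$ than $n^{-1/(1+s)}$.
The number $\calR$ depends on the whole of $\fstar$ and on the correlations between the kernels.
It can be smaller by a power of $n$, and by Corollary~\ref{cor:ratio} it cannot be improved even by a constant factor.

\section{Lower Bound of Learning Rate and the Optimal $p$}
Since Theorem~\ref{th:main} is two-sided, it gives lower bounds for \ellp-MKL at a given truth, and these let us rank the exponents.
We use the independent, identical kernels of \citet[Section~4]{Suzuki11}, with a smoothness condition on the truth.
The notation $u\sim v$ means $u/v\to1$.

\begin{Assumption}[Homogeneous Model]\
\begin{itemize}
\item[\rm(A6)] $X=(X^{(1)},\dots,X^{(M)})$ has i.i.d.\ coordinates, and $k_m$ is a fixed kernel $\tilde k$ applied to the $m$-th coordinate.
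The RKHS $\widetilde\calH$ of $\tilde k$ consists of functions with mean zero.
Its covariance operator $T$ is injective, with eigenvalues $\mu_k\sim ck^{-1/s}$, where $c>0$ and $0<s<1$.
The noise satisfies $\EE[\epsilon^2\mid X]=\sigma^2>0$.
\item[\rm(A7)] $\fstar_m=r_mg_m$, where $r_m\ge0$ and $g_m$ belongs to a fixed finite set of unit vectors of $\widetilde\calH$.
There are $0<q\le1$ and $B_m>0$ such that
\[
b_m(\ell):=\|\ell(T+\ell)^{-1}g_m\|_\Pi^2\sim B_m\ell^{1+q}\qquad(\ell\to0).
\]
\end{itemize}
The law of $X^{(1)}$ and the numbers $\sigma$ and $L$ do not depend on $n$.
\end{Assumption}
Let $g_{m,k}$ be the coefficients of $g_m$ in the orthonormal eigenbasis of $T$.
Condition (A7) holds with $q=1$ whenever $\sum_kg_{m,k}^2/\mu_k<\infty$, that is, for every sufficiently smooth function.
It holds with $q<1$ if $g_{m,k}^2$ is asymptotically proportional to $k^{-1-q/s}$.

Let $I=\{m:r_m>0\}$ and $\beta=1+q+s$. Define
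\begin{gather*}
D=c^s\int_0^\infty\frac{\mathrm{d}u}{(1+u^{1/s})^2},\qquad K=\beta\,s^{-s/\beta}(1+q)^{-(1+q)/\beta},\\
\Psi(p)=\Big(\sum_{m\in I}B_mr_m^{\,2-(2-p)(1+q)}\Big)^{\frac s\beta}\Big(\sum_{m\in I}r_m^{\,(2-p)s}\Big)^{\frac{1+q}\beta},
\qquad
\rho_n(p)=K\,\Psi(p)\Big(\frac{\sigma^2D}n\Big)^{\frac{1+q}{1+q+s}} .
\end{gather*}

\begin{Theorem}\label{th:p}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(A6)} and {\rm(A7)}. Fix $p\ge1$ and $\chi\in(1/\beta,1)$.
There is $\varepsilon=\varepsilon(p,q,s,\chi)>0$ for which the following holds.
Let $M\le n^\varepsilon$, let $I\neq\emptyset$, and let $n^{-\varepsilon}\le r_m\le n^{\varepsilon}$ for $m\in I$.
If $p\ge2$, suppose also that $I=\{1,\dots,M\}$.
Then for every fixed $k>0$:
\begin{itemize}
\item[\rm(i)] For every sequence $\lambda=\lambda_n\in[n^{-\chi},n]$, with probability at least $1-2n^{-k}$,
\[\|\fhat-\fstar\|_\Pi^2\ge(1-o(1))\,\rho_n(p).\]
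\item[\rm(ii)] For some such sequence, with probability at least $1-2n^{-k}$,
\[\|\fhat-\fstar\|_\Pi^2=(1+o(1))\,\rho_n(p).\]
\end{itemize}
\end{Theorem}
We prove this in Appendix~\ref{app:p}.
By a union bound, the lower bound in (i) also holds with probability tending to one when $\lambda$ is selected from the data within a grid of polynomial size in $[n^{-\chi},n]$.

The rate $n^{-(1+q)/(1+q+s)}$ is faster than \eqref{eq:old} for every $p$, including $p=1$, and $p$ enters only through $\Psi$.
A natural benchmark is the ridge risk in \eqref{eq:fixed} when an oracle tunes all $M$ parameters $\ell_m$ separately.
Minimizing block by block gives, to first order, the formula for $\rho_n$ with $\Psi(p)$ replaced by
\[
\Psi_{\rm or}=\sum_{m\in I}(B_mr_m^2)^{s/\beta}.
\]

\begin{Corollary}\label{cor:p}
Let $\displaystyle p_\star=\frac{2(q+s)}{1+q+s}$. For all $p$ we have $\Psi(p)\ge\Psi_{\rm or}$, and
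\[
\Psi(p_\star)\le\Big(\frac{\max_mB_m}{\min_mB_m}\Big)^{s/\beta}\Psi_{\rm or}.
\]
Suppose that the $B_m$ are equal and the nonzero $r_m$ are not all equal.
Then $\Psi(p_\star)=\Psi_{\rm or}$, and $\Psi$ is strictly decreasing for $p\le p_\star$ and strictly increasing for $p\ge p_\star$.
In particular, its unique minimizer over $p\ge1$ is $\max(1,p_\star)$.
\end{Corollary}
\begin{proof}
H\"older's inequality with exponents $\beta/s$ and $\beta/(1+q)$ gives $\Psi(p)\ge\Psi_{\rm or}$.
Equality holds exactly when $B_mr_m^{2-(2-p)\beta}$ is constant on $I$.
Since $2-p_\star=2/\beta$, both powers of $r_m$ in $\Psi(p_\star)$ equal $2s/\beta$, which gives the second inequality.
Under the additional hypothesis, equality in H\"older's inequality holds at $p_\star$ and nowhere else.
The function $\log\Psi$ is a positive combination of log-sum-exp functions of $p$, so it is convex on $\Real$.
A convex function is strictly monotone on each side of a unique minimizer.
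\end{proof}

The reason for this value is simple.
An oracle regularizes a component of amplitude $r_m$ in proportion to $r_m^{-2/\beta}$.
By \eqref{eq:ell}, \ellp-MKL does so in proportion to $r_m^{p-2}$. The two agree at $p_\star$.
Suppose that the $B_m$ are equal, as they are when the components differ only in amplitude. There are two cases.
\begin{itemize}
\item If $q+s\le1$, then $p=1$ is optimal, as \eqref{eq:old} suggests.
\item If $q+s>1$, then $1<p_\star<4/3$, and $\ell_{p_\star}$-MKL matches the oracle by tuning the single parameter $\lambda$.
This case includes all sufficiently smooth truths, for which $p_\star=\frac{2+2s}{2+s}$.
Unless the nonzero amplitudes are all equal, $\ell_1$-MKL is strictly worse, even when most components are exactly zero.
\end{itemize}
In the second case the loss from a wrong exponent is unbounded.
Take $B_m=B$, $r_1=1$ and $r_m=M^{-\beta/(2s)}$ for $m\ge2$.
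Then $\Psi(p_\star)\le2B^{s/\beta}$ and $\sum_mr_m^{1-q}\ge M^{1-(1-q)\beta/(2s)}$, so
\[
\frac{\rho_n(1)}{\rho_n(p_\star)}\ge\frac12M^{\frac{(1+q)(q+s-1)}{2\beta}},
\qquad
\frac{\rho_n(2)}{\rho_n(p_\star)}\ge\frac12M^{\frac{1+q}\beta}.
\]
Theorem~\ref{th:p} allows $M$ to be a small power of $n$.
Both $\ell_1$-MKL and the uniform kernel combination ($p=2$) then lose a power of $n$ against $\ell_{p_\star}$-MKL.

\section{Conclusion and Discussion}
We have replaced the worst-case upper bound for \ellp-MKL by a formula that is exact to first order for each truth and for arbitrarily correlated kernels.
The formula shows that $p>1$ can be strictly better than $p=1$ even for independent kernels of equal complexity.
This is consistent with the minimax theory, which concerns the hardest truth for each $n$.

Several questions remain.
The formula is exact under \eqref{eq:nonpar}, and it says nothing when there are more kernels than observations.
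We do not know whether the logarithm in $\omega$ is needed.
The closed form for $p_\star$ is proved only in the homogeneous model and for $\lambda\in[n^{-\chi},n]$.
For correlated kernels the best exponent is still obtained by minimizing $\calR$, as long as \eqref{eq:nonpar} holds, but we have no explicit expression for it.
Finally, the proofs use the squared loss and a correctly specified model.

\appendix
\section{Proof of Theorem \ref{th:main}}\label{app:main}
In this appendix $C$ denotes universal constants. We fix $\nu=\gamma\lambda_p$ and write $N=N(\nu)$.

The convexity arguments are needed in two spaces, so we let $\calK$ stand for either $\calH$, with the sample held fixed, or $\bbH$.
On $\bbH$, operators act pointwise, and all inner products and squared Hilbert (semi)norms are replaced by their expectations.
With this convention $|\cdot|_p$ becomes $\mf{\cdot}_p$. In both spaces,
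\begin{equation}\label{eq:nu}
\nu|f|_2^2\le\gamma\lambda|f|_p^2 .
\end{equation}
For a bounded operator $S\succeq0$ define, on $\calK$,
\[
\calP_S(f)=\langle f-\fstar,S(f-\fstar)\rangle-2\langle\xi,f\rangle+\lambda|f|_p^2 .
\]
This function is convex, continuous and coercive, so it has a minimizer.
Let $\hat\Sigma=\frac1n\sum_i\Phi(x_i)\otimes\Phi(x_i)$.
The proof compares neighbours in the following list of minimizers.
\begin{center}
\begin{tabular}{c|cccc}
minimizer & $\fhat$ & $\ftil$ & $\tilde F$ & $\bar F$\\\hline
$\calK$ & $\calH$ & $\calH$ & $\bbH$ & $\bbH$\\
$S$ & $\hat\Sigma$ & $\Sigma+\nu$ & $\Sigma+\nu$ & $\Sigma$
\end{tabular}
\end{center}

\subsection{Consequences of convexity}
By the formula for the subdifferential of a squared norm, $f'$ minimizes $\calP_S$ if and only if
\begin{equation}\label{eq:kkt}
\xi-S(f'-\fstar)=\lambda u,\quad\text{where }\langle u,f'\rangle=|f'|_p^2\text{ and }\langle u,f\rangle\le|f'|_p|f|_p\text{ for all }f .
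\end{equation}
Expanding the quadratic part of $\calP_S$ around $f'$ and using \eqref{eq:kkt}, we get
\begin{equation}\label{eq:growth}
\calP_S(f)-\calP_S(f')\ge\langle f-f',S(f-f')\rangle+\lambda(|f|_p-|f'|_p)^2 .
\end{equation}

\begin{Lemma}\label{lem:apriori}
Both $F=\bar F$ and $F=\tilde F$ satisfy $\EE\|F-\fstar\|_\Pi^2\le\calU$ and $\lambda\mf{F}_p^2\le4\,\calU$.
\end{Lemma}
\begin{proof}
Let $F^0=F-\EE F$. Centering does not increase second moments, and $\EE\xi=0$. Hence
\[
-\calP_S(F)\le2\EE\langle\xi,F^0\rangle-\EE\|F^0\|_\Pi^2-\lambda\mf{F^0}_p^2 .
\]
Put $a_m^2=\EE|F_m^0|^2$. Some $\theta$ allowed in the definition of $d_\lambda$ satisfies $\|a\|_p^2\ge\sum_ma_m^2/\theta_m$, with $0/0=0$.
For $p\le2$ and $a\neq0$ take $\theta_m=(a_m/\|a\|_p)^{2-p}$; for $p>2$ this is H\"older's inequality.
Let $W=\bigoplus_m(\theta_m/\lambda)^{1/2}I$ and $\Sigma'=W\Sigma W$.
Writing $F^0=Wh$ and maximizing over $h$ pointwise, we obtain
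\[
-\calP_S(F)\le\EE\langle W\xi,(\Sigma'+I)^{-1}W\xi\rangle\le\frac{L^2}n\tr[\Sigma'(\Sigma'+I)^{-1}].
\]
For a unit vector $e$, Jensen's inequality gives
$\langle e,\Sigma'(\Sigma'+I)^{-1}e\rangle\le\langle e,\Sigma'e\rangle/(1+\langle e,\Sigma'e\rangle)$.
Summing over eigenbases of the blocks $\Sigma_{mm}$ shows that the trace is at most $d_\lambda$.
Since $\calP_S(\fstar)=\lambda R_p^2$, inequality \eqref{eq:growth} with $f=\fstar$ gives
$\EE\|F-\fstar\|_\Pi^2+\lambda(\mf F_p-R_p)^2\le\calU$.
Both claims follow, because $\lambda R_p^2\le\calU$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:R}]
By \eqref{eq:growth}, two minimizers $F,F'$ satisfy $\EE\|F-F'\|_\Pi^2=0$, so $\calR$ is well defined.
Lemma~\ref{lem:apriori} gives $\calR\le\calU$.
For $0\ne F\in\bbH$ put $a_m^2=\EE|F_m|^2$, $\tau=\lambda\|a\|_p^{2-p}$ and $V=\xi-\Sigma(F-\fstar)$.
Written block by block, the optimality condition \eqref{eq:kkt} is
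\begin{equation}\label{eq:kktblock}
\begin{cases}
V_m=\tau a_m^{p-2}F_m&\text{if }a_m>0,\\
V_m=0&\text{if }a_m=0\text{ and }p>1,\\
\EE|V_m|^2\le\tau^2&\text{if }a_m=0\text{ and }p=1 .
\end{cases}
\end{equation}
The first line gives $\bar F=G(\Sigma\fstar+\xi)$, an identity that is trivial if $\bar F=0$. Taking second moments gives \eqref{eq:fixed}.
\end{proof}

The next lemma handles the first and the last comparison in the list.
\begin{Lemma}\label{lem:perturb}
Suppose that $|\langle f,(S-\Sigma)f\rangle|\le\delta\|f\|_\nu^2$ for all $f\in\calK$, where $0\le\delta\le\frac12$.
If $f'$ minimizes $\calP_S$ and $\ftil$ minimizes $\calP_{\Sigma+\nu}$ on $\calK$, then
\[
\|f'-\ftil\|_\Pi\le2\delta\|\ftil-\fstar\|_\Pi+7\sqrt{\gamma\lambda}\,(|\ftil|_p+R_p).
\]
\end{Lemma}
\begin{proof}
Put $h=f'-\ftil$, $g=\ftil-\fstar$ and $\rho=|f'|_p-|\ftil|_p$.
The vectors $u'$ and $\tilde u$ given by \eqref{eq:kkt} satisfy $\langle u'-\tilde u,h\rangle\ge\rho^2$.
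Subtracting the two optimality conditions gives
\[
\langle h,Sh\rangle+\lambda\rho^2\le\langle(\Sigma-S)g,h\rangle+\nu\langle g,h\rangle\le b\|h\|_\nu,
\qquad b:=\delta\|g\|_\nu+\sqrt\nu|g|_2 .
\]
On the left, $\langle h,Sh\rangle\ge\frac12\|h\|_\nu^2-\nu|h|_2^2$. By \eqref{eq:nu} and $\gamma\le\frac12$,
\[
\nu|h|_2^2\le\gamma\lambda(2|\ftil|_p+\rho)^2\le8\gamma\lambda|\ftil|_p^2+\lambda\rho^2 .
\]
Thus $\frac12\|h\|_\nu^2\le b\|h\|_\nu+8\gamma\lambda|\ftil|_p^2$, and so $\|h\|_\nu\le2b+4\sqrt{\gamma\lambda}|\ftil|_p$.
Finally, \eqref{eq:nu} gives $b\le\delta\|g\|_\Pi+\frac32\sqrt{\gamma\lambda}(|\ftil|_p+R_p)$.
\end{proof}

For the middle comparison we use the inner product $\langle f,g\rangle_\nu=\langle f,(\Sigma+\nu)g\rangle$.
From here on, adjoints, tensor products and operator norms on $\calK$ refer to it. Put
\[
\varphi_i=(\Sigma+\nu)^{-1}\Phi(x_i),\qquad z=\frac1n\sum_{i=1}^n\epsilon_i\varphi_i,\qquad y=\fstar+z .
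\]
Then $\langle f,\varphi_i\rangle_\nu=f(x_i)$ for $f\in\calH$, and $\|\varphi_i\|_\nu^2\le N$.
Up to an additive constant, $\calP_{\Sigma+\nu}$ equals
\[
\calP(f)=\|y-f\|_\nu^2+\lambda|f|_p^2 .
\]
For $\theta\in\Theta$ define
\[
Q_\theta(f)=\sum_m\frac{|f_m|^2}{\theta_m},\ \ \varsigma=1\quad(p\le2);
\qquad
Q_\theta(f)=\sum_m\theta_m|f_m|^2,\ \ \varsigma=-1\quad(p>2).
\]
Here $0/0=0$, and $a/0=\infty$ for $a>0$.
By H\"older's inequality, $\varsigma(Q_\theta(f)-|f|_p^2)\ge0$, with equality at $\theta_m=(|f_m|/|f|_p)^{|2-p|}$, and at every $\theta$ if $f=0$.
For $p\le2$ this is the kernel-weight formulation of \citet{MP05}.

Let $\calP^\theta(f)=\|y-f\|_\nu^2+\lambda Q_\theta(f)$.
On the closed subspace where it is finite, $\lambda Q_\theta$ is the quadratic form of a bounded operator $B\succeq0$.
The minimizer of $\calP^\theta$ is therefore $f_\theta=A_\theta y$, where $A_\theta$ equals $(I+B)^{-1}$ on this subspace and zero on its orthogonal complement.
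The operator $A_\theta$ is deterministic and satisfies $0\preceq A_\theta\preceq I$. The operator on $\bbH$ is the one on $\calH$ acting pointwise.
Direct computation gives
\begin{gather}
J_\theta:=\min\calP^\theta=\langle y,(I-A_\theta)y\rangle_\nu,\qquad
\lambda Q_\theta(f_\theta)=\langle y,A_\theta(I-A_\theta)y\rangle_\nu,\label{eq:J}\\
\calP^\theta(f)=J_\theta+\|f-f_\theta\|_\nu^2+\lambda Q_\theta(f-f_\theta).\label{eq:square}
\end{gather}

\begin{Lemma}\label{lem:gap}
Let $\ftil$ minimize $\calP$ on $\calK$, and put $\gap(\theta)=\varsigma(J_\theta-\calP(\ftil))$.
\begin{itemize}
\item[\rm(a)] Every $\theta\in\Theta$ satisfies $\|f_\theta-\ftil\|_\nu^2\le\gap(\theta)$ and $\lambda|\ftil|_p^2\le2\lambda Q_\theta(f_\theta)+2\gap(\theta)$.
\item[\rm(b)] There is $\theta^0\in\Theta$ with $\gap(\theta^0)=0$, $f_{\theta^0}=\ftil$ and $Q_{\theta^0}(\ftil)=|\ftil|_p^2$.
\item[\rm(c)] If $0<\eta\le\frac14$ and $\theta\in\Theta$ satisfies $(1+\eta)\theta\ge\theta^0$ coordinatewise, then $\gap(\theta)\le4\eta\lambda|\ftil|_p^2$.
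\end{itemize}
\end{Lemma}
\begin{proof}
Let $\theta^0$ be the vector given above for which $Q_{\theta^0}(\ftil)=|\ftil|_p^2$.

\emph{Case $p\le2$.} Here $\calP^\theta\ge\calP$, so \eqref{eq:growth} gives
\[
\gap(\theta)\ge\calP(f_\theta)-\calP(\ftil)\ge\|f_\theta-\ftil\|_\nu^2+\lambda(|f_\theta|_p-|\ftil|_p)^2 .
\]
Together with $|f_\theta|_p^2\le Q_\theta(f_\theta)$, this proves (a).
The function $\calP^{\theta^0}$ dominates $\calP$ and equals it at $\ftil$, which proves (b).
In (c) we have $Q_\theta\le(1+\eta)Q_{\theta^0}$, so $J_\theta\le\calP^\theta(\ftil)\le\calP(\ftil)+\eta\lambda|\ftil|_p^2$.

\emph{Case $p>2$.} By \eqref{eq:square},
\[
\gap(\theta)=\lambda\big(|\ftil|_p^2-Q_\theta(\ftil)\big)+\|\ftil-f_\theta\|_\nu^2+\lambda Q_\theta(\ftil-f_\theta),
\]
and all three terms are nonnegative.
Together with $Q_\theta(\ftil)\le2Q_\theta(\ftil-f_\theta)+2Q_\theta(f_\theta)$, this proves (a).
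The differentiable convex functions $|\cdot|_p^2$ and $Q_{\theta^0}$ have the same value and gradient at $\ftil$.
Hence $\ftil$ minimizes $\calP^{\theta^0}$, which proves (b).
In (c) we have $Q_{\theta^0}\le(1+\eta)Q_\theta$, so
$\calP(\ftil)=J_{\theta^0}\le\calP^{\theta^0}(f_\theta)\le J_\theta+\eta\lambda Q_\theta(f_\theta)$. Therefore
\[
\gap(\theta)\le2\eta\lambda\big(Q_\theta(\ftil-f_\theta)+Q_\theta(\ftil)\big)\le2\eta\gap(\theta)+2\eta\lambda|\ftil|_p^2,
\]
and (c) follows from $\eta\le\frac14$.
\end{proof}

Covering the family of kernels is a standard device in MKL \citep{SB06}. By part (c), a one-sided cover is enough here.
\begin{Lemma}\label{lem:net}
For $0<\eta\le\frac14$ there is a set $\Theta_\eta\subset\Theta$ of at most $(5/\eta)^M$ points such that every $\theta^0\in\Theta$ satisfies $\theta^0\le(1+\eta)\theta$ for some $\theta\in\Theta_\eta$.
\end{Lemma}
\begin{proof}
Let $\alpha=p/|2-p|\in[1,\infty]$ and $h=\eta M^{-1/\alpha}$.
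Round $\theta^0$ up to $hj$, where $j$ is a vector of nonnegative integers.
Then $\|hj\|_\alpha\le1+\eta$, and we take $\theta=hj/(1+\eta)$.
Since $\|j\|_1\le M^{1-1/\alpha}\|j\|_\alpha\le M(1+1/\eta)$, the number of possible vectors $j$ is at most
$\binom{\lfloor M(2+1/\eta)\rfloor}{M}\le(e(2+1/\eta))^M\le(5/\eta)^M$.
\end{proof}

\subsection{Concentration}
We use two known inequalities.
\begin{Proposition}[{\citealp[Theorem 7.7.1]{Tropp15}}]\label{prop:tropp}
Let $X_1,\dots,X_n$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le b$ and $\sum_i\EE X_i^2\preceq V$.
For $u\ge\|V\|^{1/2}+b/3$,
\[
P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge u\Big)\le\frac{4\tr V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+bu/3}\Big).
\]
\end{Proposition}

The second is the bounded case of an inequality of \citet{Bellec19}. We reproduce his short argument.
\begin{Proposition}\label{prop:hw}
Let $\epsilon\in\Real^n$ have independent centered coordinates bounded by $L$.
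Let $B$ be a symmetric matrix, and put $\off(B)=\sum_{i\ne j}B_{ij}\epsilon_i\epsilon_j$.
With probability at least $1-2e^{-u}$,
\[
|\off(B)|\le C\Big(L\sqrt{u\,\EE\|B\epsilon\|^2}+L^2\|B\|u\Big).
\]
\end{Proposition}
\begin{proof}
We may take $L=\|B\|=1$. Let $\epsilon'$ be an independent copy of $\epsilon$.
For any symmetric $W$, decoupling \citep[Theorem 6.1.1 and Remark 6.1.3]{Vershynin18} and Hoeffding's lemma give
\[
\EE e^{\off(W)}\le\EE e^{4\langle\epsilon',W\epsilon\rangle}\le\EE e^{8\|W\epsilon\|^2}.
\]
Let $h(a)=\EE e^{a\|B\epsilon\|^2}$ and $0\le a\le\frac1{32}$.
We use the Cauchy--Schwarz inequality, the bound $e^x\le1+2x$ on $[0,1]$, and $\|B^2\epsilon\|\le\|B\epsilon\|$. They give
\[
h(a)^2\le\EE e^{2a\sum_i(B^2)_{ii}\epsilon_i^2}\cdot\EE e^{2a\off(B^2)}
\le e^{4a\EE\|B\epsilon\|^2}h(32a^2)\le e^{4a\EE\|B\epsilon\|^2}h(a).
\]
Hence $\EE e^{x\off(B)}\le h(8x^2)\le\exp(32x^2\EE\|B\epsilon\|^2)$ for $|x|\le\frac1{16}$. Chernoff's bound completes the proof.
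\end{proof}

With $\delta\le\frac12$ as in Theorem~\ref{th:main}, define the event
\[
\scrE=\big\{\,\big|\|f\|_n^2-\|f\|_\Pi^2\big|\le\delta\|f\|_\nu^2\ \text{ for all }f\in\calH\,\big\}.
\]
It depends only on the inputs, and on it $\|f\|_n^2\le2\|f\|_\nu^2$. Note that $\delta\le\frac12$ implies $N\le n$.

\begin{Lemma}\label{lem:E}
$P(\scrE)\ge1-e^{-t'}$.
\end{Lemma}
\begin{proof}
We may assume $N>0$.
By separability it suffices to treat $f$ in a finite-dimensional subspace, with the $\varphi_i$ projected onto it, and then let the subspace increase.
The operators $X_i=\varphi_i\otimes\varphi_i-\EE[\varphi_i\otimes\varphi_i]$ satisfy $\|X_i\|\le N$ and $\sum_i\EE X_i^2\preceq nN\,\EE[\varphi_1\otimes\varphi_1]$.
The last operator has norm at most $nN$ and trace at most $nN^2$.
Raising its top eigenvalue to $nN$ gives an upper bound $V$ with $\|V\|=nN$ and $\tr V\le(1+N)\|V\|$.
Since $n\delta\ge2\sqrt{nN}\ge\sqrt{nN}+N/3$, Proposition~\ref{prop:tropp} applies to $\pm X_i$ with $u=n\delta$.
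The failure probability is at most $8(1+N)e^{-n\delta^2/(3N)}\le e^{-t'}$.
\end{proof}

\begin{Lemma}\label{lem:quad}
Let $\Delta$ be a deterministic self-adjoint operator on $\calH$ with $\|\Delta\|\le1$, and let $b\in\calH$ and $c_0\in\Real$. Put
\[
Z=\langle z,\Delta z\rangle_\nu+2\langle b,z\rangle_\nu+c_0,\qquad v=\EE\|\Delta z+b\|_\nu^2 .
\]
Then for $u>0$ and $w=L^2u/n$,
\[
P\Big(\scrE\cap\big\{|Z-\EE Z|>C(\sqrt{wv}+w)\big\}\Big)\le7e^{-u}.
\]
\end{Lemma}
\begin{proof}
We have $v=\|b\|_\nu^2+v_0$ with $v_0=\frac1n\EE[\epsilon_1^2\|\Delta\varphi_1\|_\nu^2]$.
Let $B_{ij}=n^{-2}\langle\varphi_i,\Delta\varphi_j\rangle_\nu$. Then
\[
Z-c_0=\frac2n\sum_i\epsilon_ib(x_i)+\sum_iB_{ii}\epsilon_i^2+\off(B),
\]
and the first and third terms are centered.

For the first term, condition on inputs in $\scrE$.
By Hoeffding's inequality its absolute value is at most $C\sqrt w\,\|b\|_n\le C\sqrt{2wv}$, except with probability $2e^{-u}$.

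The summands of the second term are i.i.d.\ and bounded by $L^2N/n^2\le L^2/n$ in absolute value. Moreover,
\[
\sum_i\EE[B_{ii}^2\epsilon_i^4]\le\frac{L^2N}{n^3}\EE[\epsilon_1^2\|\Delta\varphi_1\|_\nu^2]\le\frac{L^2v_0}n .
\]
By Bernstein's inequality this term is within $C(\sqrt{wv}+w)$ of its mean, except with probability $2e^{-u}$.

For the third term, let $\hat v=\EE[\|\Delta z\|_\nu^2\mid x_1,\dots,x_n]=n^{-2}\sum_i\EE[\epsilon_i^2\mid x_i]\,\|\Delta\varphi_i\|_\nu^2$.
This is a sum of independent terms in $[0,L^2/n]$, with mean $v_0$.
By Bernstein's inequality, $\hat v\le2v_0+Cw$ except with probability $e^{-u}$.
Condition on inputs in $\scrE$ for which this holds.
The map $f\mapsto n^{-1/2}(f(x_i))_i$ has squared norm at most $2$, so $\|B\|\le2/n$.
Also $\|B\epsilon\|^2=\frac1n\|\Delta z\|_n^2\le\frac2n\|\Delta z\|_\nu^2$, whose conditional mean is $2\hat v/n$.
Proposition~\ref{prop:hw} gives $|\off(B)|\le C(\sqrt{w\hat v}+w)$, except with probability $2e^{-u}$.
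Adding the three bounds proves the lemma.
\end{proof}

\subsection{Proofs of the theorem and its corollaries}
\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Lemma~\ref{lem:gap} in $\bbH$, and call the vector from part (b) $\bar\theta$. This vector is deterministic.
With $A=A_{\bar\theta}$ we have $\tilde F=Ay$.
In the rest of the proof, $J_\theta$, $Q_\theta$, $\gap(\theta)$ and all norms refer to $\calH$, and expectations are written out.
For $\theta\in\Theta$ put $\Delta_\theta=\varsigma(A-A_\theta)$, so that $\|\Delta_\theta\|\le1$. By \eqref{eq:J},
\[
Z_\theta:=\langle y,\Delta_\theta y\rangle_\nu=\varsigma(J_\theta-J_{\bar\theta})=\gap(\theta)-\gap(\bar\theta).
\]
The gap of $\theta$ in $\bbH$ is $\EE Z_\theta$. Hence Lemma~\ref{lem:gap}(a) in $\bbH$ gives the key inequality
\begin{equation}\label{eq:key}
\EE\|\Delta_\theta y\|_\nu^2\le\EE Z_\theta .
\end{equation}

\medskip\noindent\emph{Step 1: simultaneous concentration.}
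Let $\eta=\frac1{16}\big(1+\frac{n\,\calU}{L^2M}\big)^{-1}$.
Each of the following variables has the form in Lemma~\ref{lem:quad}, with $v\le\EE Z$.
\begin{itemize}
\item $Z=Z_\theta$ for $\theta\in\Theta_\eta$. Take $\Delta=\Delta_\theta$ and $b=\Delta_\theta\fstar$, and use \eqref{eq:key}.
\item $Z=\lambda Q_{\bar\theta}(Ay)$. By \eqref{eq:J}, take $\Delta=A(I-A)$ and $b=\Delta\fstar$, and use $\Delta^2\preceq\Delta$.
Here $\EE Z=\lambda\mf{\tilde F}_p^2\le4\,\calU$, by Lemmas~\ref{lem:gap}(b) and~\ref{lem:apriori}.
\item $Z=\|Ay-\fstar\|_\Pi^2$. Write $\|f\|_\Pi^2=\langle f,Hf\rangle_\nu$ with $0\preceq H\preceq I$.
Take $\Delta=AHA$ and $b=AH(A-I)\fstar$.
Then $\Delta z+b=AH(Ay-\fstar)$, whose squared $\nu$-norm is at most $Z$. We write $\tilde\calR$ for this $\EE Z$.
\end{itemize}
Take $u=t+M\log(5/\eta)+\log21$. Then $w=L^2u/n$ satisfies $\eta\,\calU\le w\le C\omega$.
By Lemmas~\ref{lem:net}, \ref{lem:E} and~\ref{lem:quad}, with probability at least $1-e^{-t}-e^{-t'}$ the event $\scrE$ holds and all the listed variables satisfy
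\begin{equation}\label{eq:all}
|Z-\EE Z|\le C\big(\sqrt{w\,\EE Z}+w\big).
\end{equation}
We work on this event. Since $C\sqrt{w\EE Z}\le\EE Z+C^2w/4$, the first two items give
\begin{equation}\label{eq:two}
Z_\theta\ge-Cw\quad(\theta\in\Theta_\eta),\qquad \lambda Q_{\bar\theta}(Ay)\le8\,\calU+Cw .
\end{equation}
The third gives
\begin{equation}\label{eq:ridge}
\Big|\|Ay-\fstar\|_\Pi-\sqrt{\tilde\calR}\Big|\le C\sqrt w .
\end{equation}
Indeed, if $\tilde\calR\ge w$ we divide \eqref{eq:all} by $\tilde\calR^{1/2}$, and otherwise we use $|\sqrt a-\sqrt b|^2\le|a-b|$.

\medskip\noindent\emph{Step 2: the deterministic weights are nearly optimal for the sample.}
By Lemmas~\ref{lem:gap}(c) and~\ref{lem:net}, some $\theta\in\Theta_\eta$ has $\gap(\theta)\le4\eta\lambda|\ftil|_p^2$.
Using \eqref{eq:two} and Lemma~\ref{lem:gap}(a) at $\bar\theta$, we get
\[
\gap(\bar\theta)=\gap(\theta)-Z_\theta\le4\eta\lambda|\ftil|_p^2+Cw
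\le8\eta\big(8\,\calU+Cw+\gap(\bar\theta)\big)+Cw .
\]
As $8\eta\le\frac12$ and $\eta\,\calU\le w$, it follows that $\gap(\bar\theta)\le Cw$. Lemma~\ref{lem:gap}(a) now gives
\begin{equation}\label{eq:mid}
\|\ftil-Ay\|_\Pi^2\le Cw,\qquad\lambda|\ftil|_p^2\le C(\calU+w).
\end{equation}

\medskip\noindent\emph{Step 3: removing the auxiliary ridge.}
Apply Lemma~\ref{lem:perturb} in $\bbH$, with $S=\Sigma$ and with $0$ in place of $\delta$. Together with Lemma~\ref{lem:apriori} it gives
\[
\big|\sqrt{\tilde\calR}-\sqrt\calR\big|\le\big(\EE\|\bar F-\tilde F\|_\Pi^2\big)^{1/2}\le21\sqrt{\gamma\,\calU}.
\]
With \eqref{eq:ridge} and \eqref{eq:mid}, this yields
$\big|\|\ftil-\fstar\|_\Pi-\sqrt\calR\big|\le C\sqrt{\gamma\,\calU+\omega}$.
On $\scrE$, Lemma~\ref{lem:perturb} also applies in $\calH$ with $S=\hat\Sigma$. By \eqref{eq:mid} it gives
\[
\|\fhat-\ftil\|_\Pi\le2\delta\|\ftil-\fstar\|_\Pi+C\sqrt{\gamma(\calU+w)}\le2\delta\sqrt\calR+C\sqrt{\gamma\,\calU+\omega}.
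\]
The triangle inequality proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
Let $e_n\to0$ be the left side of \eqref{eq:nonpar} divided by $\calR$.
Take $t=t'=k\log n$ and $\gamma=\sqrt{e_n}\,\calR/\calU\le\sqrt{e_n}$.
Then $\gamma\,\calU=o(\calR)$, and $N(\nu)\le M/\nu$ gives $\delta^2=O(\sqrt{e_n})$.
Put $x=n\calR/(L^2M)$, so that $x\ge\log(n)/e_n$.
For large $n$ we have $\calU\le n\lambda_p\calR\le n^2\calR$.
Hence $\omega/\calR\le(k\log n+\log(e+n^2x))/x\to0$, and the right side of \eqref{eq:main} is $o(\sqrt\calR)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
The inequality $\log(e+x)\le\gamma x+\log(e/\gamma)$ gives
$\omega\le\gamma\,\calU+\frac{L^2}n(t+M\log(e/\gamma))$.
Since $N(\gamma\lambda_p)\le N(\lambda_p)/\gamma$, the hypothesis implies $\delta\le\gamma$ when $C_\varepsilon\ge3/\gamma^3$.
Using $\calR\le\calU$ in \eqref{eq:main}, we obtain
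\[
\|\fhat-\fstar\|_\Pi\le(1+C\sqrt\gamma)\sqrt\calU+CL\sqrt{\frac{t+M\log(e/\gamma)}n}.
\]
Take $\gamma$ to be a small universal multiple of $\varepsilon^2$, and square with Young's inequality.
\end{proof}

\subsection{A remainder of order $M/n$ is necessary}\label{app:sharp}
Let $X$ be uniform on $\{\pm1\}^M$, let $k_m(x,x')=x^{(m)}x'^{(m)}$, let $\fstar=0$, and let $\epsilon$ be an independent random sign.
For $g\sim\mathcal N(0,I_M)$ put $m_j=\EE(|g_1|-1)_+^j$. Take $p=1$ and $\lambda=1/(m_1M)$.
Here $\Sigma=\Gamma=I$, and \eqref{eq:kktblock} holds with $\ell_m=1/m_1$ for all $m$. Thus
\[
\calR=\frac Mn\cdot\frac{m_1^2}{(1+m_1)^2}.
\]
For fixed $M$ and $n\to\infty$, the pair $(\hat\Sigma,\sqrt n\,\xi)$ converges in law to $(I,g)$.
Hence $\sqrt n\,\fhat$ converges in law to the minimizer of $\|g-v\|_2^2+\lambda\|v\|_1^2$.
This minimizer is the soft thresholding of $g$ at the level $\tau$ that solves $m_1\tau=\frac1M\sum_m(|g_m|-\tau)_+$.
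By the law of large numbers, $\tau\to1$ as $M\to\infty$.
So in the iterated limit, $\frac nM\|\fhat-\fstar\|_\Pi^2$ tends in probability to $m_2\ge m_1^2>n\calR/M$.

\section{Proof of Theorem \ref{th:p} (optimal exponent)}\label{app:p}
Let $\ell_0=n^{-1/\beta}$.
We write $u\approx v$ if $n^{-C\varepsilon}\le u/v\le n^{C\varepsilon}$ for large $n$, where $C$ now denotes constants that depend only on $p,q,s$.
We take $\varepsilon$ small enough for the finitely many comparisons below. All $o(1)$ terms are uniform in $m$.
Define
\[
H(\tau)=\tau^{1+q}\sum_{m\in I}B_mr_m^{2-(2-p)(1+q)}+\frac{\sigma^2D}n\,\tau^{-s}\sum_{m\in I}r_m^{(2-p)s}.
\]
By the weighted AM--GM inequality, $\min_{\tau>0}H(\tau)=\rho_n:=\rho_n(p)$.
The minimizer satisfies $\tau_*\approx\ell_0$, and $\rho_n\approx\ell_0^{1+q}=\ell_0^{-s}/n$.

\medskip\noindent\emph{Step 1: reduction to scalar equations.}
By (A6), $\Sigma=T\oplus\dots\oplus T$ and $\Gamma=\sigma^2\Sigma$. Put
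\[
v(\ell)=\sum_k\frac{\mu_k^2}{(\mu_k+\ell)^2},\qquad
\alpha_m(\ell)^2=r_m^2\,|T(T+\ell)^{-1}g_m|^2+\frac{\sigma^2}n\sum_k\frac{\mu_k}{(\mu_k+\ell)^2}.
\]
We have $\bar F\ne0$, since otherwise \eqref{eq:kkt} would force $\xi$ to be deterministic.
With $\tau=\lambda\|a\|_p^{2-p}$, Proposition~\ref{prop:R} gives
\begin{equation}\label{eq:diag}
\calR=\sum_{m=1}^M\Big(r_m^2b_m(\ell_m)+\frac{\sigma^2}nv(\ell_m)\Big),
\qquad
\ell_m=\tau\,\alpha_m(\ell_m)^{p-2}\ \text{ whenever }\ell_m<\infty .
\end{equation}
The function $b_m$ is increasing and $v$ is decreasing; at $\ell=\infty$ they take their limiting values.
Comparison with an integral gives $v(\ell)\sim D\ell^{-s}$ as $\ell\to0$.
It also shows that the second term of $\alpha_m(\ell)^2$ is $O(\ell^{-1-s}/n)$.
For $\ell\approx\ell_0$ this is at most $n^{C\varepsilon}\ell_0^q$, which is $o(r_m^2)$ for $m\in I$.
Since $T$ is injective, $|T(T+\ell)^{-1}g_m|\to1$ as $\ell\to0$. Therefore
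\begin{equation}\label{eq:alpha}
\alpha_m(\ell)=(1+o(1))\,r_m\qquad\text{uniformly for }m\in I\text{ and }\ell\approx\ell_0 .
\end{equation}

\medskip\noindent\emph{Step 2: $\calR\ge(1-o(1))\rho_n$ for every sequence $\lambda$.}
It suffices to consider those $n$ for which $\calR\le\rho_n$.
For $m\in I$, the bias term in \eqref{eq:diag} then forces $\ell_m\le n^{C\varepsilon}\ell_0$, and the variance term forces $\ell_m\ge n^{-C\varepsilon}\ell_0$.
By \eqref{eq:diag} and \eqref{eq:alpha}, $\ell_m=(1+o(1))\tau r_m^{p-2}$ for all $m\in I$.
Summing over $I$ in \eqref{eq:diag} gives $\calR\ge(1-o(1))H(\tau)\ge(1-o(1))\rho_n$.

\medskip\noindent\emph{Step 3: $\calR\sim\rho_n$ for some sequence $\lambda$.}
We construct a solution of \eqref{eq:kktblock} with $\tau=\tau_*$.
Let $h_m(\ell)=\ell\,\alpha_m(\ell)^{2-p}$, which is continuous.
For $m\in I$, \eqref{eq:alpha} and the intermediate value theorem give a solution $\ell_m=(1+o(1))\tau_*r_m^{p-2}$ of $h_m(\ell)=\tau_*$.

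Now let $m\notin I$, so that $p<2$. Put $\ell'=\ell_0^{1-q(2-p)/4}\ge\ell_0$.
Then $\alpha_m(\ell')^2=O(\ell_0^q)$, and so $h_m(\ell')=O(\ell_0^{1+q(2-p)/4})$, which is less than $\tau_*$ for large $n$.
If $h_m(\ell)=\tau_*$ has a solution $\ell>\ell'$, we take it as $\ell_m$.
Otherwise $h_m<\tau_*$ on $[\ell',\infty)$.
Observe that $h_m(\ell)=\ell^{p-1}(\ell\alpha_m(\ell))^{2-p}$, and that $\ell^2\alpha_m(\ell)^2\to\EE|\xi_m|^2>0$ as $\ell\to\infty$.
So this case can occur only if $p=1$ and $\EE|\xi_m|^2\le\tau_*^2$, and we then take $\ell_m=\infty$.

Define $F_m=(T+\ell_m)^{-1}(T\fstar_m+\xi_m)$, with $F_m=0$ if $\ell_m=\infty$.
Let $a_m^2=\EE|F_m|^2$ and $\lambda=\tau_*\|a\|_p^{p-2}$.
Then \eqref{eq:kktblock} holds, so $F$ solves the averaged problem for this $\lambda$.
Since $\|a\|_p\approx1$, we have $\lambda\approx\ell_0$, and hence $\lambda\in[n^{-\chi},n]$ for large $n$.
In \eqref{eq:diag}, the blocks in $I$ contribute $(1+o(1))H(\tau_*)=(1+o(1))\rho_n$.
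The other blocks contribute at most
\[
M\sigma^2v(\ell')/n\le n^{C\varepsilon}\ell_0^{sq(2-p)/4}\rho_n=o(\rho_n).
\]

\medskip\noindent\emph{Step 4: from $\calR$ to the error of $\fhat$.}
It remains to verify \eqref{eq:nonpar} for every sequence $\lambda\in[n^{-\chi},n]$.
Condition (A6) implies (A3) with a larger constant.
By \eqref{eq:d}, the left side of \eqref{eq:nonpar} is therefore at most
\[
n^{C\varepsilon}\Big(\frac1n+\frac{\lambda^{-1-s}}{n^2}\Big).
\]
The first term is $o(\calR)$ by Step 2, because $\rho_n\approx n^{s/\beta}/n$.
The second term exceeds the first only if $\lambda<n^{-1/(1+s)}$.
In that case consider a block with the largest $a_m$. By \eqref{eq:ell} it has $\ell_m\le\lambda M\to0$, so
\[
\calR\ge\sigma^2v(\lambda M)/n\ge n^{-C\varepsilon}\lambda^{-s}/n .
\]
The ratio of the second term to $\calR$ is then at most $n^{C\varepsilon}/(n\lambda)\le n^{C\varepsilon+\chi-1}\to0$.
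Thus Corollary~\ref{cor:ratio} applies. Step 2 gives (i), and Step 3 gives (ii). \qed

\end{document}
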